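# The size of hereditarily sharp and ideal MIP relaxations of multilinear functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tawarmalani relax a vector of multilinear functions of $d$ variables, each discretized into $n$ intervals, by an ideal mixed-integer programming (MIP) formulation with about $(n+1)^d$ continuous variables. We determine how far linear formulations with their incremental binary variables can reduce this size. For arbitrary breakpoints, we construct a formulation of size $O(dn^2(4\lceil\log_2(n+1)\rceil)^{d-1})$ that is hereditarily sharp: at every branch-and-bound node, it projects onto the convex hull of the graph over the current box. The base $\log n$ is optimal. For the vector of all multilinear monomials and equally spaced breakpoints, every hereditarily sharp formulation has size at least $(c\log n)^d$, where $c>0$ is absolute. On the same grids, every ideal formulation has size at least $n^d/\mathrm{poly}(d,n)$, even for the vector of bilinear monomials. The lower bounds concern vectors of functions, and we prove none for a single function.

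**Key words.** Mixed-integer nonlinear programming, MIP relaxation, incremental formulation, hereditary sharpness, extension complexity

## 1. Introduction

A MIP formulation of a piecewise relaxation can be strong in three senses. First, it is *sharp* if its continuous relaxation projects onto the convex hull of the modeled set. Second, it is *hereditarily sharp* if this remains true after any branching decisions [11, 12]. Third, it is *ideal* if the vertices of its continuous relaxation are integral. For univariate piecewise linear functions, the incremental model has all three properties at linear size [10]. For multilinear functions, the standard strong formulations attach a variable to each of the $(n+1)^d$ grid points [8, 9, 18]. He and Tawarmalani [8] avoid these variables for supermodular outer-functions by using a separation oracle. They keep them for general multilinear outer-functions and for vectors of such functions [8, Sections 4.2.2 and 7.2].

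This paper asks which of the three properties is responsible for the size $(n+1)^d$. For the vector of all multilinear monomials, equally spaced breakpoints and incremental binary variables, the answer is as follows.

| Property | Size that suffices | Size that is necessary |
|---|---|---|
| sharp | $O(dn2^d)$ | $2^d$ |
| hereditarily sharp | $O\bigl(dn^2(4\lceil\log(n+1)\rceil)^{d-1}\bigr)$ | $(c\log n)^d$ |
| ideal | $(n+1)^d+O(dn)$, by [8] | $c\,n^d(dn)^{-122}$ |

The first row is elementary. The second is our main result. It shows that all the node relaxations of [8], in the space of the functions and their arguments, can be retained while the base of the exponential drops from $n+1$ to $\Theta(\log n)$, and no further. We know of no earlier hereditarily sharp formulation for arbitrary breakpoints in which the exponent of $n$ is independent of $d$. The third row shows that the formulation of [8] is optimal among ideal ones up to a polynomial factor.

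The closest earlier lower bounds that we know concern the correlation polytope [6, 13] and polyhedral approximations of the semidefinite cone [5]. For bilinear terms, the former give $1.5^d$, which does not grow with $n$. We start, as they do, from the factorization theorem of Yannakakis [20].

We also borrow several techniques. Entropy was brought to extended formulations in [3, 4], and our conditioning is the direct-sum argument of [1]. The loss of entropy caused by holes at many scales is familiar from porous measures [17]. A different summation over scales gains a logarithmic factor for spanning trees in [14]. Our Fourier argument exposes a point and a random direction in opposite orders, as in [15]. Sorting networks entered extended formulations through [7].

Section 2 fixes the model. Section 3 constructs the hereditarily sharp formulation, and Section 4 proves the matching lower bound. Section 5 treats ideal formulations. Section 6 considers the logarithmic model and reduces the factor $n^2$ to nearly $n$ for equally spaced breakpoints.

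**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb 1[\cdot]$ for an indicator. Logarithms and the entropy $\mathsf H$ are in base 2. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. Preliminaries

Let $n\ge2$. After rescaling, the breakpoints of $f_i$ are $0=a_{i0}<\dots<a_{in}=1$. They divide $[0,1]^d$ into a set $\mathcal H$ of cells. Let $\mu(f)=(\prod_{i\in I}f_i)_{I\subseteq[d]}$, and let $P(B)=\operatorname{conv}\mu(B)$ for a box $B$. We study the disjunction
$$m\in\bigcup_{H\in\mathcal H}P(H),\tag{2.1}$$
where $m_\emptyset=1$ and $m_{\{i\}}=f_i$. Any vector of multilinear outer-functions is a linear function of $m$, so a formulation of (2.1) serves for all of them.

The *bound factors* of $B=\prod_i[l_i,u_i]$ are $f_i-l_i$ and $u_i-f_i$. Multiply one bound factor from each coordinate and replace each monomial by its variable $m_I$. Up to scaling, the $2^d$ resulting expressions are the barycentric coordinates of the simplex $P(B)$. Hence their nonnegativity describes $P(B)$ [16].

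The cell $H=\prod_i[a_{i,t_i-1},a_{it_i}]$ has the *incremental code* $\delta^H_{it}=\mathbb 1[t<t_i]$, for $i\in[d]$ and $t\in[n-1]$. We use these codes except in Section 6.1.

**Definition 2.1.** A *formulation* is a polyhedron $R$ in variables $(m,\delta,y)$, satisfying $0\le\delta\le1$, whose points with binary $\delta$ project onto $\bigcup_HP(H)\times\{\delta^H\}$. Its *size* is its number of inequalities. A *node* is obtained from $R$ by fixing some entries of $\delta$ to 0 or 1. The formulation is

- *hereditarily sharp* if each node projects onto the convex hull of the sets $P(H)$ whose codes agree with the fixed entries;
- *sharp* if this holds when nothing is fixed;
- *ideal* if $R$ has a vertex and $\delta$ is binary at every vertex.

The cells that agree with a node, if there are any, fill a box $B$, and the required projection is then $P(B)$. Recession directions of $R$ vanish in $m$ and $\delta$. Therefore an ideal formulation projects onto the convex hull of $\bigcup_HP(H)\times\{\delta^H\}$ and is hereditarily sharp.

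*Remark 2.2.* Sharpness alone is cheap. A point of $P(H)$ has the form $(M_1\otimes\dots\otimes M_d)w$, where $w$ lies in a standard simplex and $M_i$ has columns $(1,a_{i,t_i-1})$ and $(1,a_{it_i})$. The entries of $M_i$ are affine in $\delta_i$. Apply the matrices one at a time, and model each product with a binary variable by its McCormick inequalities. Adding $\delta_{it}\ge\delta_{i,t+1}$ and $m\in P([0,1]^d)$ gives a sharp formulation of size $O(dn2^d)$. The dimension of $P([0,1]^d)$ forces size at least $2^d$.

Our lower bounds use the following form of the argument in [20].

**Lemma 2.3.** *Let $R$ be a polyhedron of size $r$. For $p\in R$, let $u(p)\in\mathbb R^{r+1}_+$ consist of the $r$ slacks at $p$ and the constant 1. Let $F\neq\emptyset$ be the intersection of $R$ with an affine subspace. If an affine function $g$ is nonnegative on $F$, then there is $v\ge0$ with $g(p)=\langle u(p),v\rangle$ for all $p\in F$.*

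*Proof.* This is the affine form of Farkas' lemma. The equations defining $F$ contribute nothing at points of $F$. ∎

## 3. Hereditarily sharp formulations via running sums

Let $q=\lceil\log(n+1)\rceil$. A *layer* is a pair $(\beta,\psi)$ of functions on $\{0,\dots,n\}$. The *label* $\beta$ takes values in $\{0,\dots,n\}$, and the *weight* $\psi$ takes values in $[0,1]$. We first express every bound factor through a few layers, using only the smallest label that is still available in each.

**Lemma 3.1.** *For each $i$ there is a family $\mathcal L_i$ of $4q$ layers with the following property. Let $J=\{L,\dots,U\}$, and let $g$ be a bound factor of $[a_{iL},a_{iU}]$. Then there are $c_\omega\ge0$ such that*
$$g(a_{ij})=\sum_{\omega=(\beta,\psi)\in\mathcal L_i}c_\omega\,\psi(j)\,\mathbb 1\bigl[\beta(j)=\min\nolimits_J\beta\bigr]\qquad\text{for } j\in J.$$

*Proof.* We drop the index $i$. Let $\beta_\ell(j)=2^\ell\lfloor j/2^\ell\rfloor$, and let $\operatorname{bit}_\ell(j)$ be the coefficient of $2^{\ell-1}$ in the binary expansion of $j$. For $\ell\in[q]$, take two *lower layers* with label $\beta_\ell$ and weights
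$$\operatorname{bit}_\ell(j)\qquad\text{and}\qquad \operatorname{bit}_\ell(j)\,(a_j-a_{\beta_{\ell-1}(j)}).$$
For $j\ge L$ we have
$$a_j-a_L=\sum_\ell\mathbb 1[\beta_\ell(j)=\beta_\ell(L)]\operatorname{bit}_\ell(j)\Bigl((a_j-a_{\beta_{\ell-1}(j)})+(a_{\beta_\ell(L)+2^{\ell-1}}-a_L)\Bigr),$$
where the sum is over those $\ell$ with $L<\beta_\ell(L)+2^{\ell-1}\le n$. Indeed, all terms vanish if $j=L$. Otherwise only the highest digit in which $j$ and $L$ differ contributes. Since $\min_J\beta_\ell=\beta_\ell(L)$, this handles $f-a_L$.

Reversing the order of the breakpoints and replacing $f$ by $1-f$ gives $2q$ *upper layers*, which handle $a_U-f$. ∎

A product of $d$ such expansions asks that all $d$ labels be minimal. Recording the labels would again take about $n^d$ variables. At a node, however, no label can lie below its minimum. So all labels are minimal exactly when their *sum* is minimal, and it is enough to record the sum.

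Let $\tau=((\beta^1,\psi^1),\dots,(\beta^i,\psi^i))\in\mathcal L_1\times\dots\times\mathcal L_i$, let $\sigma\in\{0,\dots,in\}$, and let $I\subseteq\{i+1,\dots,d\}$. We introduce a variable $S_i(\tau,\sigma,I)$ whose intended value at the grid point with index $j=(j_1,\dots,j_d)$ is
$$\mathbb 1\Bigl[\sum_{k\le i}\beta^k(j_k)=\sigma\Bigr]\prod_{k\le i}\psi^k(j_k)\prod_{k\in I}a_{kj_k}.$$
We identify $S_0(\emptyset,0,I)$ with $m_I$. For $\tau$ of length $i-1$ and $I\subseteq\{i+1,\dots,d\}$, a further variable $y_i(\tau,\sigma,I,t)$ has intended value $S_{i-1}(\tau,\sigma,I)\,\mathbb 1[j_i=t]$. Variables with $\sigma$ out of range are zero.

The formulation consists of $m_\emptyset=1$, the incremental model
$$\lambda_i\ge0,\quad \sum_j\lambda_{ij}=1,\quad f_i=\sum_ja_{ij}\lambda_{ij},\quad \sum_{j\ge t}\lambda_{ij}\ge\delta_{it}\ge\sum_{j>t}\lambda_{ij},\tag{3.1}$$
and the following constraints, where $\omega=(\beta,\psi)$ ranges over $\mathcal L_i$:
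$$0\le y_i(\tau,\sigma,I,t)\le\lambda_{it},\tag{3.2}$$
$$S_{i-1}(\tau,\sigma,I)=\sum_ty_i(\tau,\sigma,I,t),\qquad S_{i-1}(\tau,\sigma,I\cup\{i\})=\sum_ta_{it}\,y_i(\tau,\sigma,I,t),\tag{3.3}$$
$$S_i(\tau\omega,\sigma,I)=\sum_t\psi(t)\,y_i(\tau,\sigma-\beta(t),I,t).\tag{3.4}$$

**Theorem 3.2.** *For arbitrary breakpoints, (3.1)–(3.4) is a hereditarily sharp formulation of (2.1) with $O(dn^2(4q)^{d-1})$ variables and constraints.*

*Proof.* There are at most $d(n+1)^2(4q)^{i-1}2^{d-i}$ variables $y_i$. These dominate the count up to a constant factor, and the sum over $i$ is geometric.

Consider a node. If no cell agrees with it, it is empty, because (3.1) makes $\delta_{it}$ nonincreasing in $t$. Otherwise let $B=\prod_i[a_{iL_i},a_{iU_i}]$ be its box. At each vertex of $B$, the intended values, the unit vectors $\lambda_i$ and the code of the adjacent cell of $B$ form a point of the node. So the projection of the node contains $P(B)$.

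Conversely, take any point of the node. By (3.1), $\lambda_i$ is supported on $J_i=\{L_i,\dots,U_i\}$. For $\tau$ of length $i$, put
$$\sigma^*(\tau)=\sum_{k\le i}\min\nolimits_{J_k}\beta^k,\qquad S_i^*(\tau,I)=S_i(\tau,\sigma^*(\tau),I).$$
We claim that $S_i(\tau,\sigma,I)=0$ for $\sigma<\sigma^*(\tau)$. This is vacuous for $i=0$. If it holds for $i-1$, then (3.2) and (3.3) show that $y_i(\tau,\sigma,I,t)$ vanishes unless $\sigma\ge\sigma^*(\tau)$ and $t\in J_i$. Now (3.4) gives the claim for $i$, and also gives
$$S_i^*(\tau\omega,I)=\sum_{t\in J_i}\psi(t)\,\mathbb 1\bigl[\beta(t)=\min\nolimits_{J_i}\beta\bigr]\,y_i(\tau,\sigma^*(\tau),I,t).$$

Let $g_i=\alpha_i+\alpha_i'f_i$ be a bound factor of $B$. By Lemma 3.1 and (3.3),
$$\alpha_iS_{i-1}^*(\tau,I)+\alpha'_iS_{i-1}^*(\tau,I\cup\{i\})=\sum_{\omega\in\mathcal L_i}c_{i\omega}S_i^*(\tau\omega,I),\tag{3.5}$$
where the $c_{i\omega}\ge0$ do not depend on $\tau$ or $I$. Apply (3.5) successively for $i=1,\dots,d$. This writes the linearization of $g_1\cdots g_d$ as a nonnegative combination of the nonnegative variables $S_d^*(\tau,\emptyset)$. Hence $m\in P(B)$. ∎

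*Remark 3.3.* If the rest of a model involves only $m$, Theorem 3.2 gives the same bound as the ideal formulation of [8] at every node. The composite relaxations of [8] also constrain an affine image of $\lambda$. Those constraints remain valid here, but the resulting bound may be weaker. Theorem 5.3(i) gives the cost of being exact in $(m,\lambda)$.

## 4. A matching lower bound via entropy

The construction uses layers at $\log n$ scales in each coordinate. We show that a formulation must pay for nearly all combinations of scales.

In this section, $q$ is the depth of a complete binary tree with leaves $x\in\{0,1\}^q$. The digit $x_q$ is the most significant. We call the set of leaves below a vertex a *block*. A block $V$ of height $\operatorname{ht}V\ge1$ has a lower half $V_0$ and an upper half $V_1$.

Fix weights $u\ge0$ on the leaves. A block $V'$ lying $k\ge1$ levels below $V$ is a *hole* of $V$ if $u(V')\le2^{-k-1}u(V)$. Let $\kappa(V)$ be the least depth of a hole of $V$, or $\operatorname{ht}V+1$ if there is none. The first lemma says that a leaf cannot lie in many blocks with shallow holes unless entropy is lost.

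**Lemma 4.1.** *Let $\mathbf V$ be a random block and, given $\mathbf V$, let $X\in\mathbf V$ be drawn proportionally to $u$. Put $\Delta=\mathbb E\operatorname{ht}\mathbf V-\mathsf H(X\mid\mathbf V)$. Let $Z$ be always $\mathbf V$, or always the parent of $\mathbf V$. Then*
$$\mathsf H(\mathbf V\mid X)\le\log(1+\Delta)+3\,\mathbb E\kappa(Z)+4.$$

*Proof.* Sums below run over blocks of positive weight. Let $\iota(V)\in[0,1]$ be one minus the binary entropy of $u(V_1)/u(V)$, with $\iota=0$ at leaves. Define
$$\phi(V)=2^{-\operatorname{ht}V}+\sum_{V'\subseteq V}2^{\operatorname{ht}V'-\operatorname{ht}V}\,\frac{u(V')}{u(V)}\,\iota(V')\le3.$$

We first show $\phi(V)\ge8^{-\kappa(V)}$. If $V$ has no hole, the first term suffices. Otherwise let $k=\kappa(V)$. The distribution that $u$ induces on the blocks $k$ levels below $V$ is at total variation distance at least $2^{-k-1}$ from uniform. By Pinsker's inequality, its relative entropy is at least $4^{-k}/2$. By the chain rule, this relative entropy is the sum of $\iota(V')u(V')/u(V)$ over depths less than $k$. These terms have coefficients at least $2^{1-k}$ in $\phi(V)$, which proves the bound.

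Let $\Psi(V)=\Pr[X\in V\subseteq\mathbf V]$. The chain rule gives $\Delta=\sum_V\Psi(V)\iota(V)$. Moreover, $\Psi(V)u(V')/u(V)\le\Psi(V')$ for $V'\subseteq V$, and $\Psi$ sums to at most 1 at each height. Therefore
$$\sum_V\Psi(V)\phi(V)\le2+2\Delta.$$
If $\phi$ is evaluated at the parent of $V$ instead, with the root omitted, the bound becomes $5+2\Delta$. This follows from $\Psi(V_0)+\Psi(V_1)=\Psi(V)+\Pr[\mathbf V\in\{V_0,V_1\}]$.

Let $p$ and $\bar p$ be $\Pr[\mathbf V=V\mid X]$ and $\Pr[\mathbf V\supseteq V\mid X]$, evaluated at the realized block $V$. The preceding bounds give $\mathbb E[\phi(Z)\bar p/p]\le5+2\Delta$. Since the blocks containing $X$ form a chain,
$$\mathbb E\log(1/\bar p)\le\int_0^1\log(1/s)\,ds=\log e.$$
Jensen's inequality now yields
$$\mathsf H(\mathbf V\mid X)=\mathbb E\log(1/p)\le\log(5+2\Delta)+\log e+3\,\mathbb E\kappa(Z).\qquad∎$$

Let $b=2^{12}$. For leaves $x>y$, let $\ell=\ell(x,y)$ be the highest digit in which they differ. Put
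$$w(x,y)=(2b)^{-\ell(x,y)}\ \text{ if }x>y,\qquad w(x,y)=0\ \text{ otherwise.}$$
Let $\rho(x,\ell)$ be the least integer $s\ge0$ such that, for every $k\ge1$ with $\ell-2k-s\ge1$, the digits $x_{\ell-k},\dots,x_{\ell-2k-s}$ are not all equal. If the digits below $\ell$ are uniform, then $\Pr[\rho>s]\le\sum_{k\ge1}2^{-k-s}=2^{-s}$, and so $\mathbb E\rho\le2$.

**Lemma 4.2.** *Let $u,v\ge0$, and let $(X,Y)$ have distribution proportional to $u(x)v(y)w(x,y)$. Then*
$$\mathsf H(X\mid Y)+\mathsf H(Y\mid X)\le2\,\mathbb E\ell+6\,\mathbb E[\rho(X,\ell)+\rho(Y,\ell)]+C.$$

*Proof.* Let $Z$ be the smallest block containing $X$ and $Y$. Given $Z$, the leaves $X\in Z_1$ and $Y\in Z_0$ are independent and drawn proportionally to $u$ and $v$. Put $h_X=\mathsf H(Z\mid X)$ and $\Delta_X=\mathbb E\ell-1-\mathsf H(X\mid Z)\ge0$, and define $h_Y,\Delta_Y$ likewise. Then
$$\mathsf H(X\mid Y)+\mathsf H(Y\mid X)=2\,\mathbb E\ell-2+h_X+h_Y-\Delta_X-\Delta_Y.\tag{4.1}$$

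Since $w$ favors close pairs, $u$ must have a hole near $Y$. To quantify this, let $p$ be the conditional probability of the realized $Z$ given $Y$, and let $k_0=\lceil\log_b(4/p)\rceil$. We claim that, for the weights $u$,
$$\kappa(Z)\le2k_0+\rho(Y,\ell)+1.$$
This is immediate if $\ell\le2k_0+\rho(Y,\ell)$. Otherwise $Y_{\ell-k}=0$ for some $k$ with $k_0\le k\le2k_0+\rho(Y,\ell)$. Let $Z'$ be the block of height $\ell-k$ containing $Y$. Its conditional probability given $Y$ is $p\,(2b)^ku(Z'_1)/u(Z_1)$, which is at most 1. Hence $u(Z'_1)\le2^{-k-2}u(Z)$. So $Z_1'$ is a hole at depth $k+1$, proving the claim.

We have $\mathbb E\log(1/p)=h_Y$ and $\log b=12$. Lemma 4.1 with $\mathbf V=Z_1$ therefore gives
$$h_X\le\log(1+\Delta_X)+\tfrac12h_Y+3\,\mathbb E\rho(Y,\ell)+C.$$
The symmetric inequality holds for $h_Y$. Add the two, solve for $h_X+h_Y$, and substitute in (4.1). The lemma follows because $2\log(1+\Delta)-\Delta\le2$ for $\Delta\ge0$. ∎

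**Theorem 4.3.** *Suppose that consecutive breakpoints are at distance at most $h$. Then every hereditarily sharp formulation of (2.1) has size at least $(c\log(1/h))^d$. For equally spaced breakpoints, the bound is $(c\log n)^d$.*

*Proof.* Let the size be $r\ge1$, and let $q=\lfloor\log_b(1/h)\rfloor-1$. By taking $c$ small, we may assume $q\ge1$. Map a leaf $x$ to the point $\xi(x)=\sum_\ell x_\ell b^{\ell-1-q}$. Let $[l_i(x),l_i'(x))$ be the interval between consecutive breakpoints of $f_i$ that contains $\xi(x)$. For $x>y$,
$$t_i(x,y):=\xi(x)-l_i(y)\in\bigl[\tfrac12,2\bigr]\cdot b^{\ell(x,y)-1-q}.\tag{4.2}$$

*Step 1: a factorization.* For a tuple of leaves $\mathbf x=(x^1,\dots,x^d)$, fix a point of the formulation with $m=\mu(\xi(x^1),\dots,\xi(x^d))$ and with the code of the cell $\prod_i[l_i(x^i),l'_i(x^i)]$. For a tuple $\mathbf y$, take the node with box $\prod_i[l_i(y^i),1]$. By hereditary sharpness, the linearization of $\prod_i(f_i-l_i(y^i))$ is nonnegative on this node. The node contains the point chosen for $\mathbf x$ whenever $x^i>y^i$ for all $i$. For such pairs, Lemma 2.3 gives
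$$\prod_it_i(x^i,y^i)=\sum_{k=0}^ru_k(\mathbf x)v_k(\mathbf y),\qquad u_k,v_k\ge0.\tag{4.3}$$

*Step 2: a distribution.* Draw independent pairs $(X^i,Y^i)$ with probabilities proportional to $w\,t_i$, and write $\ell_i=\ell(X^i,Y^i)$. Let $P_0$ be the distribution in which $\ell$ is uniform on $[q]$ and the pair $x>y$ is uniform given $\ell$. Thus $P_0(x,y)=2^{2-q-\ell}/q$. By (4.2), the probabilities of $(X^i,Y^i)$ are at most $4P_0$. Since each marginal has entropy at most $q$,
$$\mathsf H(X^i\mid Y^i),\ \mathsf H(Y^i\mid X^i)\ \ge\ \mathbb E\ell_i+\log q-4.\tag{4.4}$$
The same comparison gives $\mathbb E\rho(X^i,\ell_i)\le8$ and $\mathbb E\rho(Y^i,\ell_i)\le8$.

*Step 3: reduction to one coordinate.* Given $(\mathbf X,\mathbf Y)$, draw an index $K$ proportionally to the terms of (4.3). The joint distribution is proportional to $u_k(\mathbf x)v_k(\mathbf y)\prod_iw(x^i,y^i)$. Let $W_i=(K,X^{<i},Y^{>i})$. Once $W_i$ is fixed, the sums over $x^{>i}$ and over $y^{<i}$ separate. So the conditional distribution of $(X^i,Y^i)$ has the form required by Lemma 4.2.

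Independence and the chain rule give
$$\sum_i\mathsf H(X^i\mid Y^i)=\mathsf H(\mathbf X\mid\mathbf Y)\le\log(r+1)+\sum_i\mathsf H(X^i\mid Y^i,W_i).\tag{4.5}$$
The chain rule in the reverse order gives
$$\sum_i\mathsf H(Y^i\mid X^i)\le\log(r+1)+\sum_i\mathsf H(Y^i\mid X^i,W_i).\tag{4.6}$$
Add (4.5) and (4.6). Bound the left side by (4.4), and the right side by Lemma 4.2 averaged over $W_i$. The terms $\mathbb E\ell_i$ cancel, leaving $\log(r+1)\ge d(\log q-C)$. ∎

## 5. Lower bounds for ideal formulations via random hyperplanes

An ideal formulation enforces inequalities that involve $m$ and $\delta$ together. On grid points, these include the squares of all affine functions. We show that such squares need nearly one term per grid point in any nonnegative factorization.

Let $A=A_1\times\dots\times A_d$, where each $A_i\subset[0,1]$ has $N\ge2$ points at mutual distance at least $\gamma$. Put $\Gamma=\lceil2d/\gamma\rceil\ge dN$ and $\eta=\Gamma^{-10}/384$. Let $\Lambda_h$ be the 1-periodic function that equals $h^{-1}\max\{0,1-|s|/h\}$ on $[-\frac12,\frac12]$. In this section, $w$ is a uniformly random vector in $[0,\frac1{4d}]^d$.

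The next lemma says that a random projection of well-spread weights has no narrow dip anywhere.

**Lemma 5.1.** *For every $u:A\to\mathbb R_+$ there is a function $G\ge0$ with $\mathbb E\,G(w)^2\le C\,\Gamma^2\eta^{-8}\|u\|_2^2$ such that, for all $w$ and $t$,*
$$\sum_xu(x)\Lambda_\eta(\langle w,x\rangle-t)\le3\sum_xu(x)\Lambda_{\eta/3}(\langle w,x\rangle-t)+\frac{\eta^2}{18}\|u\|_1+G(w).$$

*Proof.* See Appendix A.1. ∎

**Proposition 5.2.** *Suppose that $(\langle w,x\rangle-t)^2=\sum_{k=1}^ru_k(x)v_k(w,t)$ for all $x\in A$ and all $w,t$, with $u_k,v_k\ge0$ and $v_k$ measurable. Then $r\ge c(\gamma/d)^{122}N^d$.*

*Proof.* Let $t$ be uniform on $[-\frac12,\frac12]$, independently of $w$, and put $s=\langle w,x\rangle-t$. Since $0\le\langle w,x\rangle\le\frac14$, we have $s^2\le1$ and $\mathbb E[s^2\Lambda_h(s)]=h^2/6$ for $h\le\eta$.

Apply Lemma 5.1 to each nonzero $u_k$, multiply by $v_k$, sum over $k$, and take expectations. This gives
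$$N^d\eta^2\bigl(\tfrac16-\tfrac1{18}-\tfrac1{18}\bigr)\le\sum_k\mathbb E[v_kG_k]\le C\,\Gamma\eta^{-4}\sum_k\Bigl(\mathbb E\sum_xu_k(x)^2v_k^2\Bigr)^{1/2}.$$
As $\sum_k(u_kv_k)^2\le s^4\le1$, Cauchy–Schwarz bounds the last sum by $(rN^d)^{1/2}$. Thus $r\ge cN^d\eta^{12}\Gamma^{-2}$. ∎

Let $\Theta$ be the convex hull of the grid points, written in the coordinates $\lambda$ of (3.1) and $(f_if_k)_{i<k}$. Up to an affine change of variables, $\Theta$ is the convex hull over the simplotope that [8, Section 7.2] describes for the vector of bilinear terms.

**Theorem 5.3.** *Suppose that consecutive breakpoints are at distance at least $\gamma$.*

*(i) Every polyhedron that projects onto $\Theta$ has size at least $c(\gamma/d)^{122}(n+1)^d$.*

*(ii) Every ideal formulation of (2.1) has size at least $c(\gamma/d)^{122}n^d$. This remains true if the coordinates $m_I$ with $|I|>2$ are deleted from (2.1).*

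*Proof.* (i) At a grid point $x$, both $x_i$ and $x_i^2$ are linear in $\lambda_i$. So $(\langle w,x\rangle-t)^2$ extends to an affine function that is nonnegative on $\Theta$. Lemma 2.3 supplies a factorization. Choosing $v$ of least norm makes it semialgebraic in $(w,t)$, and hence measurable. Now apply Proposition 5.2 with $N=n+1$.

(ii) The formulation projects onto the convex hull of $\bigcup_HP(H)\times\{\delta^H\}$. On this polytope, $f_i\ge\sum_t(a_{it}-a_{i,t-1})\delta_{it}$ is valid for each $i$. The face on which all these inequalities are tight is the convex hull of the lower corners of the cells, each with its code. At these corners, $x_i^2$ is affine in $\delta_i$. The argument of (i) applies to this face with $N=n$. ∎

## 6. Extensions

### 6.1. The logarithmic model

Let $n=2^q\ge4$, and encode the intervals of each coordinate by the reflected Gray code. This is an instance of the logarithmic model in [8, Section 7.1] and [19]. Definition 2.1 applies with these codes. Changing the binary variables in this way lowers the base by at most a factor of order $\log\log n$.

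**Proposition 6.1.** *With reflected Gray codes, the size bound of Theorem 3.2 still holds. If the breakpoints are equally spaced, every hereditarily sharp formulation of (2.1), and hence every ideal one, has size at least $(c\log n/\log\log n)^d$.*

*Proof.* For the upper bound, replace the last constraints of (3.1) by the ideal univariate model of [19]. At a node, ideality of that model forces $\lambda_i$ to be supported on endpoints of intervals that agree with the node. The proof of Theorem 3.2 then applies to their bounding box.

For the lower bound, identify the intervals with the leaves of the tree of Section 4. Every product of blocks is the box of a node. Evaluating the product of its lower bound factors at cell midpoints gives (4.3), with a block $V$ in place of $y$ and
$$t(x,V)=x+\tfrac12-\min V\qquad\text{for } x\in V,$$
where leaves are read as integers.

In each coordinate, choose $\ell$ uniformly in $[q]$, then a uniform block $V$ of height $\ell$, and then $X\in V$ with probability $2\cdot4^{-\ell}t(X,V)$. This probability is at most twice the uniform one. Hence $\mathsf H(X\mid V)\ge\mathbb E\ell-1$ and $\mathsf H(V\mid X)\ge\log q-1$.

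Define $K$ and $W_i$ as before. Given $W_i$, the pair $(X^i,V^i)$ satisfies the hypothesis of Lemma 4.1. Put $\alpha=\log(r+1)/d$ and average over $i$ and $W_i$. By (4.5), the average of $\Delta$ is at most $\alpha+1$. By (4.6), the average of $\mathsf H(V\mid X)$ is at least $\log q-1-\alpha$.

If $\kappa(V)>k$, then $X$ falls in the leftmost block $k$ levels below $V$ with conditional probability at least $2^{-k-1}$. Given $V$ alone, that probability is $4^{-k}$. So $\Pr[\kappa(V)>k]\le2^{1-k}$ and $\mathbb E\kappa(V)\le3$. Lemma 4.1 and concavity give
$$\log q-1-\alpha\le\log(2+\alpha)+13.$$
Therefore $2^\alpha\ge cq/\log q$. ∎

### 6.2. Nearly linear size for equally spaced breakpoints

We return to incremental codes. Every formulation then has size greater than $d(n-1)$, the dimension of its projection onto $\delta$. For fixed $d$, the next result meets this bound up to a polylogarithmic factor.

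**Proposition 6.2.** *For equally spaced breakpoints, (2.1) has a hereditarily sharp formulation of size $O\bigl(dn\log^2(dn)\,(4\lceil\log(n+1)\rceil)^d\bigr)$.*

*Proof.* See Appendix A.2. ∎

## 7. Conclusion

We studied the size of MIP relaxations for the vector of all multilinear monomials, with incremental binary variables. First, we showed that running sums give the convex hull at every node with base $O(\log n)$, for arbitrary breakpoints. Second, we proved that this base is optimal for equally spaced breakpoints. Third, we showed that on these grids ideality requires the full number of cells, up to a polynomial factor. The results are asymptotic, and we make no computational claims. The least size of a hereditarily sharp formulation for a single multilinear outer-function remains open.

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 5.1

Write $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$. Put $D=\Gamma^2$ and $\varrho=\Gamma^{-8}/16$, so that $\eta=\varrho/(24D)$. The Fourier coefficients $\hat\Lambda_h(\nu)$ are nonnegative and sum to $1/h$.

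For a prefix $p\in A_1\times\dots\times A_i$, where $0\le i\le d$, let $u_p$ be the restriction of $u$ to the points extending $p$. Define
$$t_p=t-\sum_{j\le i}w_jp_j,\qquad M_h(p)=\sum_xu_p(x)\Lambda_h(\langle w,x\rangle-t),\qquad \hat u_p(\nu)=\sum_xu_p(x)\,\mathrm e\Bigl(\nu\sum_{j>i}w_jx_j\Bigr),$$
$$g_p(s)=\sum_{|\nu|\le D}\hat u_p(\nu)\,\mathrm e(-\nu s),\qquad E_p=\sum_{|\nu|>D}\bigl(\hat\Lambda_\eta(\nu)+\hat\Lambda_{\eta/3}(\nu)\bigr)\,|\hat u_p(\nu)|.$$
The real function $g_p$ and the number $E_p$ depend only on $w_{>i}$. The two errors $|M_h(p)-(g_p*\Lambda_h)(t_p)|$, for $h=\eta$ and $h=\eta/3$, sum to at most $E_p$.

*High frequencies.* For $|\nu|>D$ and distinct $a,a'\in A_j$,
$$|\mathbb E\,\mathrm e(\nu w_j(a-a'))|\le\frac{4d}{\pi D\gamma}\le\frac1{dN}.$$
So the Gram matrix of the functions $\mathrm e(\nu w_ja)$, $a\in A_j$, has norm at most $1+1/d$. Taking tensor products gives $\mathbb E|\hat u_p(\nu)|^2\le3\|u_p\|_2^2$. By Minkowski's inequality,
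$$\mathbb E\,E_p^2\le48\,\eta^{-2}\|u_p\|_2^2.\tag{A.1}$$

*Low frequencies.* If $u_p\ne0$, then $|g_p(s)|=|Q(\mathrm e(s))|$ for a nonzero polynomial $Q$ of degree at most $2D$. Write its roots as $|\zeta|\mathrm e(\vartheta)$, with $\vartheta=0$ for a zero root. Let $T_p$ be the set of points within $\varrho$ of some $\vartheta$, modulo 1. If $u_p=0$, let $T_p=\emptyset$.

Suppose that $u_p\neq0$ and $t_p\notin T_p$. For $|s-t_p|\le\eta$, every root satisfies $|\mathrm e(s)-\zeta|\ge\varrho$. Hence $|(\ln|g_p|)'|\le4\pi D/\varrho$ on this interval. So $g_p$ has constant sign there and varies by a factor of at most $\exp(\pi/3)<3$. For either sign,
$$M_\eta(p)\le3M_{\eta/3}(p)+3E_p.\tag{A.2}$$

*A stopping rule.* Call $p$ *rough* if $E_p\ge\eta^2\|u_p\|_1/54$. Prefixes of length $d$ are rough, because $1/\eta-2D-1\ge1$. Start at the empty prefix. Stop at $p$ if it is rough or if $t_p\notin T_p$. Otherwise *expand* $p$ into its $N$ children.

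The stopped prefixes partition $A$. By (A.2), those that are not rough contribute at most the first two terms on the right side of the lemma. Each rough one has
$$M_\eta(p)\le\|u_p\|_1/\eta\le54\,\eta^{-3}E_p.\tag{A.3}$$

*Branching is rare.* Say that a prefix $p$ of length $i-1$ *collides* if $w_i(a'-a)\in T_{pa}-T_{pa'}$ modulo 1 for some distinct $a,a'\in A_i$. This event depends only on $w_{\ge i}$. If $p$ does not collide then, for every $t$, at most one of its children is expanded.

The set $T_{pa}-T_{pa'}$ has measure at most $16D^2\varrho$ modulo 1, and $w_i(a'-a)$ has density at most $4d/\gamma\le2\Gamma$. So, given $w_{>i}$, the probability of a collision is at most $16N^2\Gamma^5\varrho\le1/(dN)$. Let $k(p)$ be the number of proper prefixes of $p$ that collide. If $p$ has length $i$, integrating over $w_1,\dots,w_i$ in this order gives
$$\mathbb E\bigl[N^{k(p)}\mid w_{>i}\bigr]\le(1+1/d)^d\le3.\tag{A.4}$$

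By induction on the length, $N^{-k(p)}$ sums to at most 1 over the expanded prefixes of any one length. It therefore sums to at most $dN\le\Gamma$ over the stopped prefixes. By (A.3) and Cauchy–Schwarz, the rough stopped prefixes contribute at most
$$G(w)=54\,\eta^{-3}\Bigl(\Gamma\sum_pN^{k(p)}E_p^2\Bigr)^{1/2}.$$
Here the sum is over all prefixes, so $G$ does not depend on $t$. Finally, $\sum_p\|u_p\|_2^2=(d+1)\|u\|_2^2$. Together with (A.1) and (A.4), this gives the stated bound on $\mathbb E\,G^2$. ∎

### A.2. Proof of Proposition 6.2

We keep (3.1), $m_\emptyset=1$ and the variables $S_i$ of Section 3, and obtain (3.5) by processing $j_i$ one digit at a time. Fix $i$, a word $\tau$ of length $i-1$, and $I\subseteq\{i+1,\dots,d\}$. We treat the lower layers. The upper layers use a reflected copy.

For $e,b\in\{0,1\}$ and $0\le\sigma\le in$, introduce variables with the intended values
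$$T_\ell^e(\sigma)=S_{i-1}(\tau,\sigma-\beta_\ell(j_i),I)\,(j_i\bmod2^\ell)^e\qquad(0\le\ell\le q),$$
$$y_\ell^{e,b}(\sigma)=S_{i-1}(\tau,\sigma-\beta_\ell(j_i),I)\,(j_i\bmod2^{\ell-1})^e\,\mathbb 1[\operatorname{bit}_\ell(j_i)=b]\qquad(1\le\ell\le q),$$
where $0^0=1$. Impose $y\ge0$ and the following identities, which the intended values satisfy:
$$T_q^0(\sigma)=S_{i-1}(\tau,\sigma,I),\qquad T_q^1(\sigma)=nS_{i-1}(\tau,\sigma,I\cup\{i\}),\qquad T_0^1(\sigma)=0,$$
$$T_\ell^e(\sigma)=y_\ell^{e,0}(\sigma)+y_\ell^{e,1}(\sigma)+e\,2^{\ell-1}y_\ell^{0,1}(\sigma),\qquad T_{\ell-1}^e(\sigma)=y_\ell^{e,0}(\sigma)+y_\ell^{e,1}(\sigma-2^{\ell-1}).$$
For the two lower layers $\omega$ with label $\beta_\ell$, set $S_i(\tau\omega,\sigma,I)=n^{-e}y_\ell^{e,1}(\sigma)$, with $e=0$ and $e=1$ respectively.

*Forcing zeros.* Put $h_k=\beta^k$ for $k<i$ and $h_i=\beta_\ell+(1-b)2^\ell\operatorname{bit}_\ell$. These functions take values in $\{0,\dots,2n\}$, and $h_i$ is nondecreasing. The intended value of $y_\ell^{e,b}(\sigma)$ is at most $n$, and it vanishes unless $\sum_kh_k(j_k)=\sigma$.

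Feed the numbers $\sum_{j:h_k(j)<s}\lambda_{kj}$, for $k\le i$ and $s\in[2n]$, into a sorting network with $O(dn\log^2(dn))$ comparators [2]. Model each comparator by two nonnegative outputs. The lower output is at most each input, and the upper output is at most the sum of the inputs. Require $y_\ell^{e,b}(\sigma)$ to be at most $n$ times output number $\sigma+1$, counted from the bottom.

At a grid point, the inputs are binary and exactly $\sum_kh_k(j_k)$ of them vanish, so true sorting satisfies these constraints. At a node, at least $\sum_k\min_{J_k}h_k$ inputs vanish, and zeros propagate as in true sorting. Hence
$$y_\ell^{e,b}(\sigma)=0\qquad\text{whenever }\sigma<\sigma^*(\tau)+h_i(L_i).\tag{A.5}$$

*Deriving (3.5).* Write $L=L_i$ and $\sigma_\ell=\sigma^*(\tau)+\beta_\ell(L)$, and put
$$F_\ell=T_\ell^1(\sigma_\ell)-(L\bmod2^\ell)\,T_\ell^0(\sigma_\ell).$$
If $\operatorname{bit}_\ell(L)=1$, then (A.5) makes $y_\ell^{e,0}$ vanish at both $\sigma_\ell$ and $\sigma_{\ell-1}$. The identities give $F_\ell=F_{\ell-1}$.

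If $\operatorname{bit}_\ell(L)=0$, then $\sigma_{\ell-1}=\sigma_\ell$, and (A.5) makes $y_\ell^{e,1}(\sigma_\ell-2^{\ell-1})$ vanish. The identities give
$$F_\ell=F_{\ell-1}+y_\ell^{1,1}(\sigma_\ell)+\bigl(2^{\ell-1}-(L\bmod2^\ell)\bigr)\,y_\ell^{0,1}(\sigma_\ell),$$
and the last coefficient is positive.

Now $F_0=0$, while $F_q/n$ is the left side of (3.5) for the factor $f_i-L/n$. Summing over $\ell$ proves (3.5), and the proof of Theorem 3.2 concludes as before.

Stage $i$ uses $(4q)^i$ networks, which are shared by all $I$, $e$ and $\sigma$. It uses $O(dn(4q)^i2^{d-i})$ other constraints. Summing over $i$ gives the stated size. ∎
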